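# Local Superlinear Convergence of Recursive Quadratic Programming with Powell's Damped BFGS Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that recursive quadratic programming with unit steps and Powell's damped BFGS update is locally and R-superlinearly convergent. We assume linearly independent active gradients, the strong second-order sufficient condition, and Hölder continuous second derivatives. The Hessian of the Lagrangian may be indefinite. The initial matrix may be any positive-definite matrix, with the neighborhood of convergence depending on it, and nothing is assumed about the later matrices. For equality constraints, the result also holds for Lucidi's line search on an exact augmented Lagrangian, provided that the initial penalty parameter is large and a parameter in his descent test is made stricter. All but a bounded number of steps are then unit steps. Examples show that the matrices can be unbounded and that the convergence need not be Q-superlinear.

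**Key Words.** Recursive quadratic programming, damped BFGS update, exact augmented Lagrangians, local convergence, superlinear convergence.

## 1. Introduction

Recursive quadratic programming (RQP) methods that use only first derivatives replace the Hessian of the Lagrangian by a quasi-Newton matrix $B_k$ (Refs. 1–2). It is convenient to keep $B_k$ positive definite, although the Hessian is often indefinite at the solution. The standard device is Powell's damped BFGS update (Ref. 2), which is used, for instance, in the code SLSQP (Ref. 3).

Lucidi (Ref. 4) combined RQP with a line search on the exact augmented Lagrangian of Di Pillo and Grippo (Ref. 5), and implemented the method with this update. His convergence theory assumes that the matrices $B_k$ are bounded, that they are uniformly positive definite on the tangent spaces, and that the full steps are Q-superlinear. It does not say whether the update has any of these properties.

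The same gap exists without a line search. Powell (Ref. 6) obtained an R-superlinear rate, assuming both convergence of the iterates and uniform bounds on the matrices. The absence of a proof of local convergence is noted in Refs. 7–8, and to our knowledge the question has remained open. The available local theorems for BFGS-type methods require a positive-definite Hessian of the Lagrangian (see Refs. 8–9), or change the update to a structured or reduced one (Refs. 7, 10, 11). Results of Dennis–Moré type (Refs. 9, 12) characterize fast convergence by a condition on $B_k$, but do not verify it for the damped update.

Here we prove local convergence for the unmodified update. Near a solution that satisfies Assumption A below, the error after $k$ iterations is at most
$$[C\log(k+1)/k]^{k/2}$$
times the initial error. Up to the logarithm, this is the form of the bound known for the unconstrained BFGS method (Ref. 13). The theorem covers unit steps with equality and inequality constraints, without strict complementarity. It also covers Lucidi's algorithm, with the two parameter conditions given in Section 3. Of his three assumptions, the second becomes a conclusion, while the other two can fail.

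The main new ingredient is an inequality for the update. Let $W$ be the Hessian of the Lagrangian at the solution. Every positive-definite matrix $B$ satisfies $B-bW\succ0$ for small $b>0$. We show that, for gradient differences generated by $W$, the updated matrix satisfies
$$B_+-bW\succeq(b^2/5)(B-bW),$$
*whatever the inertia of $W$ and the direction of the step*. Hence one update can damage the reduced matrix only by a bounded factor. Such damage requires a step that is not nearly tangential, and these steps occur only when the error has just been reduced very substantially.

For positive-definite $W$ and undamped updates, the preservation of eigenvalue bounds is due to Fletcher (Ref. 14). The separation of nearly tangential steps from the others goes back to Refs. 6 and 10. Our treatment of tangential steps adapts the trace and determinant technique of Ref. 15, in the form used in Ref. 13. A global theorem cannot be expected in this generality, since the damping is inactive in Dai's divergent example for the BFGS method (Ref. 16).

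Sections 2 and 3 state the problem and the algorithms. Section 4 studies the update, Section 5 proves convergence, and Section 6 gives the examples.

## 2. Problem Formulation and Preliminaries

We study the problem
$$\text{(P)}\qquad \min f(x),\quad\text{s.t.}\quad h_i(x)=0,\ i\in\mathcal E,\qquad h_i(x)\le0,\ i\in\mathcal I,$$
with $x\in\mathbb R^n$ and Lagrangian $L(x,\lambda):=f(x)+\lambda'h(x)$. A prime denotes transposition, the columns of $\nabla h$ are the constraint gradients, and norms are Euclidean or spectral.

Fix a Kuhn–Tucker (K–T) pair $(\hat x,\hat\lambda)$ and put
$$W:=\nabla_x^2L(\hat x,\hat\lambda),\qquad \mathcal J:=\mathcal E\cup\{i\in\mathcal I:\hat\lambda_i>0\},\qquad T:=\{z:\nabla h_{\mathcal J}(\hat x)'z=0\}.$$

**Assumption A.**

(i) Near $\hat x$, the second derivatives of $f$ and $h$ exist and are Hölder continuous with exponent $a\in(0,1]$.

(ii) The gradients of the constraints active at $\hat x$ are linearly independent.

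(iii) $W$ is positive definite on $T$.

By (iii) and continuity, there are $\beta,\beta_1>0$ such that, for all $x$ near $\hat x$ and all $z$,
$$z'Wz\ge\beta\|z\|^2-\beta_1\|\nabla h_{\mathcal J}(x)'z\|^2.\tag{1}$$

We use the following consequence of Robinson's strong regularity theorem (Ref. 17).

**Proposition 2.1.** Under Assumption A, there is a constant $C$ with the following property. Let $p,q$ be sufficiently small, and let $(x,\lambda)$ be a K–T pair, sufficiently near $(\hat x,\hat\lambda)$, of the problem with objective $f(x)+p'x$ and constraint function $h(x)+q$. Then $\|x-\hat x\|+\|\lambda-\hat\lambda\|\le C(\|p\|+\|q\|)$. □

The subproblem $QP(x,B)$ is to minimize $\nabla f(x)'d+\frac12d'Bd$ subject to the constraints of (P) linearized at $x$. Its solution can be estimated without a lower bound on the eigenvalues of $B$.

**Lemma 2.1.** Let Assumption A hold and let $b>0$. There is a constant $C_0$ with the following property. Suppose that $B\succ0$, $B\succeq bW$, $\|B\|\le\Lambda$ with $\Lambda\ge1$, and $e:=\|x-\hat x\|\le1/(C_0\Lambda^2)$. Then $QP(x,B)$ has a unique K–T pair $(d,u)$, its constraints in $\mathcal J$ are active, and
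$$\|d\|+\|u-\hat\lambda\|\le C_0\Lambda^2e,\qquad e\le C_0\Lambda\|d\|.$$

**Proof.** Modify the subproblem by dropping the constraints inactive at $\hat x$ and imposing those in $\mathcal J$ as equalities. By linear independence, the modified problem has a feasible point $d^0=O(e)$. Let $(d,u)$ be its K–T pair, with zero multipliers for the dropped constraints.

Replacing $\nabla f(x)$ by $g:=\nabla_xL(x,\hat\lambda)=O(e)$ changes the objective only by a constant on the feasible set. For $z:=d-d^0$, optimality and (1) give
$$0\ge(g+Bd^0)'z+\tfrac12z'Bz\ge(g+Bd^0)'z+\tfrac12b\beta\|z\|^2.$$
Thus $d=O(\Lambda e)$. From $\nabla h(x)(u-\hat\lambda)=-g-Bd$, we get $u-\hat\lambda=O(\Lambda^2e)$.

If $C_0$ is large, the dropped constraints hold strictly and $u_i>0$ on $\mathcal J\cap\mathcal I$. Hence $(d,u)$ is a K–T pair of $QP(x,B)$. It is unique because $B\succ0$ and the active gradients are independent. The last estimate follows by applying Proposition 2.1 to $(x,u)$ with $p=Bd$ and $q=\nabla h(x)'d$. □

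## 3. Algorithms

For $B\succ0$, $s\ne0$ and any $y$, Powell's update is
$$U(B,s,y):=B-\frac{Bss'B}{s'Bs}+\frac{rr'}{s'r},\qquad r:=\theta y+(1-\theta)Bs,\tag{2}$$
where
$$\theta:=\frac{0.8}{1-\min\{0.2,\ s'y/s'Bs\}}\in(0,1].$$
The update is called *damped* if $\theta<1$. We have $s'r=\max\{s'y,\ s'Bs/5\}$. Therefore $U(B,s,y)\succ0$, and its determinant is $(s'r/s'Bs)\det B$. The update is unchanged when $s$ and $y$ are multiplied by the same nonzero number.

**Algorithm 3.1** (unit steps). Choose $x_1$ and $B_1\succ0$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Compute the K–T pair $(d_k,u_k)$ of $QP(x_k,B_k)$. Stop if $d_k=0$.

*Step 2.* Put $\alpha_k=1$ and $\lambda_{k+1}=u_k$.

*Step 3.* Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, and
$$y_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1}),\qquad B_{k+1}=U(B_k,s_k,y_k).$$

This algorithm does not use $\lambda_1$, and we set $\lambda_1:=\hat\lambda$ in its analysis.

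For the second algorithm, let $\mathcal I=\emptyset$. With $w(x,\lambda):=\nabla h(x)'\nabla_xL(x,\lambda)$, the exact augmented Lagrangian is
$$S(x,\lambda;c):=L(x,\lambda)+(c/2)\|h(x)\|^2+(\eta/2)\|w(x,\lambda)\|^2.$$

**Algorithm 3.2** (line search of Ref. 4). Choose $x_1$, $\lambda_1$, $B_1\succ0$, an initial value $c_0>0$ of $c$, and parameters
$$\eta,\bar t>0,\qquad \mu\in(0,\tfrac12),\qquad \gamma\in(0,2),\qquad 0<\delta_1\le\delta_2<1,\qquad 0<\rho_2\le1\le\rho_1.$$
Replace Step 2 of Algorithm 3.1 by the following steps, in which the index $k$ is omitted.

*Step 2a.* Put $\alpha=1$ and choose $t\in(0,\bar t]$.

*Step 2b.* Solve
$$\nabla h'\nabla h\,\Delta\lambda=-w-[w(x+td,\lambda)-w(x,\lambda)]/t.\tag{3}$$
Define
$$DS:=\nabla_xL'd+h'\Delta\lambda-c\|h\|^2-\eta\|w\|^2,\qquad P:=d'Bd+c\|h\|^2+\eta\|w\|^2.$$
If the test
$$DS\le-(\gamma/2)P\tag{4}$$
fails, replace $c$ by the larger of $\rho_1c$ and the least value that satisfies (4).

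*Step 2c.* If
$$S(x+\alpha d,\lambda+\alpha\Delta\lambda;c)\le S(x,\lambda;c)+\mu\alpha DS,\tag{5}$$
put $\alpha_k=\alpha$ and $\lambda_{k+1}=\lambda+\alpha\Delta\lambda$, and go to Step 3.

*Step 2d.* Replace $\alpha$ by a number in $[\delta_1\alpha,\delta_2\alpha]$. If now $\alpha<\rho_2t$, put $t=\alpha$ and return to Step 2b. Otherwise, return to Step 2c.

We analyze Algorithm 3.2 under the conditions
$$1/(1-\mu)<\gamma<2,\qquad c_0\ge\bar c.\tag{6}$$
The threshold $\bar c\ge1$ is fixed in Proposition 5.2 and does not depend on $B_1$. Reference 4 takes $\gamma<1$, so our version of the test (4) is stricter.

## 4. Properties of the Damped Update

In the first two lemmas, $G$ is an arbitrary symmetric matrix, $B\succ0$, $s\ne0$, and
$$B_+:=U(B,s,Gs),\qquad\sigma:=s'Bs,\qquad\rho:=s'r.$$

**Lemma 4.1.** If $0<b\le\frac12$ and $N:=B-bG\succ0$, then
$$B_+-bG\succeq(b^2/5)N,\qquad B_+\preceq(11/b^2)(B+N).\tag{7}$$
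In particular, whenever $z'Gz\ge0$,
$$(b^2/5)\,z'Bz\le z'B_+z\le(22/b^2)\,z'Bz.\tag{8}$$

**Proof.** At first, assume only that $b\in(0,1]$ and $\nu:=s'Ns>0$. Put $\tau:=1-\theta+\theta/b\in[1,1/b]$. The definition of $r$ gives
$$\tau Bs=r+(\theta/b)Ns,\qquad \tau\sigma=\rho+\theta\nu/b.\tag{9}$$
Define $\Delta$ by
$$\Delta\,\tau^2\sigma:=\tau^2\sigma-\rho-\theta^2\nu/b^2=\tau\sigma(1-\theta)+\rho(\theta/b-1).$$
If $\theta=1$, the last expression is at least $\sigma(1/b-1)/5$. If $\theta<1$, then $\rho=\sigma/5$, and it is at least $\sigma[1-\theta+(\theta/b-1)/5]$. In both cases it is nonnegative, and it is at least $\sigma/5$ when $b\le\frac12$. Thus $\Delta\ge0$, and $\Delta\ge b^2/5$ when $b\le\frac12$.

By (9) and the Cauchy–Schwarz inequality, for every $z$,
$$\tau^2(z'Bs)^2\le\Big(\rho+\frac{\theta^2\nu}{b^2}\Big)\Big(\frac{(z'r)^2}{\rho}+\frac{(z'Ns)^2}{\nu}\Big).$$
The first factor on the right equals $(1-\Delta)\tau^2\sigma$. Substitution in (2) yields
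$$B_+-bG\succeq N-(1-\Delta)\,Nss'N/\nu.\tag{10}$$

Now let $N\succ0$ and $b\le\frac12$. Then $Nss'N/\nu\preceq N$, and the first inequality in (7) follows. Solving (9) for $r$, we also obtain
$$(z'r)^2\le(\tau^2\sigma+\theta^2\nu/b^2)\,z'(B+N)z\le2\tau^2\sigma\,z'(B+N)z.$$
Since $\sigma\le5\rho$ and $B_+\preceq B+rr'/\rho$, the second inequality follows. Finally, (8) follows from (7), because $B=N+bG$. □

The next lemma will limit the number of steps along which $B$ underestimates the curvature. Let $\zeta_1\ge\dots\ge\zeta_n$ be the eigenvalues of $B^{-1}G$, and put
$$X(B,G):=\sum_i\log\max\{\zeta_i,1\}.$$

**Lemma 4.2.**

(i) $X(B_+,G)\le X(B,G)-\log\max\{1,\ s'Gs/\sigma\}$.

(ii) If $\tilde G$ is symmetric, $B-bG\succeq\omega I$ and $B-b\tilde G\succeq\omega I$ for some $b,\omega>0$, then
$$|X(B,G)-X(B,\tilde G)|\le n\|G-\tilde G\|/\omega.$$

**Proof.** (i) Suppose first that $s'Gs<\sigma$. For every $b\in(0,1]$ we have $\nu>0$, so (10) gives $B_+-bG\succeq N-Nss'N/\nu$. The matrix on the right has as many negative eigenvalues as $N$, because it arises from eliminating a positive pivot. Hence the number of eigenvalues $\zeta_i>1/b$ does not increase under the update. As this holds for all $b\in(0,1]$, we get $X(B_+,G)\le X(B,G)$.

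Suppose now that $s'Gs\ge\sigma$. Then $\theta=1$ and $B_+s=Gs$. By eigenvalue interlacing,
$$X(B,G)=\max_V\log\frac{\det V'GV}{\det V'BV},$$
where $V$ ranges over the matrices with $V'GV\succ0$, including the empty matrix. Let the columns of $V$ be a basis of eigenvectors of $B_+^{-1}G$ for the eigenvalues greater than one. Since $s$ is an eigenvector with eigenvalue one, $V'Gs=0$. For $\tilde V:=[s,V]$, formula (2) and a Schur complement give
$$\det\tilde V'G\tilde V=(s'Gs)\det V'GV,\qquad \det\tilde V'B\tilde V=\sigma\det V'B_+V.$$
Therefore $X(B,G)\ge X(B_+,G)+\log(s'Gs/\sigma)$.

(ii) If $\zeta_i\ge1$, then $z'Gz\ge\zeta_iz'Bz\ge0$ on a subspace of dimension $i$. On that subspace $z'Bz\ge\omega\|z\|^2$, and so
$$z'\tilde Gz\ge(\zeta_i-\|G-\tilde G\|/\omega)\,z'Bz.$$
Apply the minimax principle, and then exchange $G$ and $\tilde G$. □

For tangential steps, we use the nonnegative function
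$$\varphi(R):=\log\det R+\operatorname{tr}(R^{-1}-I),\qquad R\succ0.$$

**Lemma 4.3.** Let $R\succ bI$, $0<b\le\frac12$, $\xi\ne0$, and $\bar R:=U(R,\xi,\xi)$. Then $\bar R\succ bI$ and
$$\varphi(R)-\varphi(\bar R)\ge\frac b2\,D(R,\xi),\qquad D(R,\xi):=\frac{\xi'(R-I)R^{-1}(R-I)\xi}{\xi'R\xi}.$$

**Proof.** The first assertion follows from Lemma 4.1 with $G=I$. Normalize $\|\xi\|=1$. Put $\sigma:=\xi'R\xi\ge b$ and $\pi:=\xi'R^{-1}\xi\in[1/\sigma,1/b]$. Then
$$D=(1-1/\sigma)^2+(\pi-1/\sigma)/\sigma.$$
With $\rho=\theta+(1-\theta)\sigma$, the inverse BFGS formula gives
$$\operatorname{tr}\bar R^{-1}-\operatorname{tr}R^{-1}=-\pi\,\frac\theta\rho\Big(2-\frac\theta\rho\Big)+\frac{\rho-(1-\theta)^2\sigma}{\rho^2}.$$

If $\sigma\le5$, then $\theta=\rho=1$, and
$$\varphi(R)-\varphi(\bar R)=(\log\sigma+1/\sigma-1)+(\pi-1/\sigma)\ge(b/2)D.$$
Here we used $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ at $x=1/\sigma$.

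If $\sigma>5$, then $\rho>1$. The trace increases by at most one, while the determinant is divided by five. Thus $\varphi$ decreases by at least $\log5-1>\frac12$. This suffices, because $D\le1+1/(5b)\le1/b$. □

## 5. Superlinear Convergence

Throughout this section, Assumption A holds. We consider Algorithm 3.1, or Algorithm 3.2 with $\mathcal I=\emptyset$ and (6). Given any $B_1\succ0$, we can choose $b\in(0,\frac12]$ and $K\ge1$ such that
$$B_1-bW\succeq K^{-1}I,\qquad\|B_1\|\le K.\tag{11}$$
Put
$$\Gamma:=\max\{K,\ 11(3+\|W\|)/b^2\},\qquad e_j:=\|x_j-\hat x\|,\qquad E_j:=e_j+\|\lambda_j-\hat\lambda\|.$$

We argue by induction on the hypothesis
$$(\mathrm H_k)\qquad E_j\le\varepsilon^{6j/a},\quad j=1,\dots,k.$$
The letter $C$ denotes constants that may change from line to line. They depend on the problem, the algorithm parameters, $b$ and $K$, but **not on $j$, $k$ or $\varepsilon$**. Only finitely many such constants occur, and $\varepsilon>0$ is chosen small in relation to all of them. In particular, terms bounded by $(C\varepsilon)^j$ have a sum of at most one. We consider only iterations with $d_j\ne0$; by (13) below, the algorithms can stop only at $\hat x$.

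**Proposition 5.1.** Under $(\mathrm H_k)$, the first $k$ iterations are well defined, and
$$B_j-bW\succeq\Gamma^{-j}I,\qquad\|B_j\|\le\Gamma^j,\qquad j\le k+1.\tag{12}$$
For $j\le k$, we have $y_j=W_js_j$ with $W_j$ symmetric, and
$$\|d_j\|+\|u_j-\hat\lambda\|\le C^je_j,\qquad e_j\le C^j\|d_j\|,\qquad\|W_j-W\|\le(C\varepsilon)^j.\tag{13}$$
In iteration $j\le k$ of Algorithm 3.2, all trial values satisfy
$$c\le C^j,\qquad\|\lambda_j+\Delta\lambda-\hat\lambda\|\le C^je_j.\tag{14}$$

**Proof.** The bounds (12) hold for $j=1$. Suppose that they hold for some $j\le k$. Lemma 2.1 gives the first two estimates in (13).

(i) Consider Step 2 of Algorithm 3.2, omitting the index $j$. The difference quotient in (3) is $O(\|d\|)$, and
$$w(x,\lambda)=w(x,\hat\lambda)+\nabla h'\nabla h(\lambda-\hat\lambda).$$
This proves the second estimate in (14), as well as $\|\Delta\lambda\|\le C(\|d\|+\|w\|)$.

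The K–T conditions of the subproblem give
$$DS=-P+h'(u-\lambda+\Delta\lambda),\qquad u-\lambda=-(\nabla h'\nabla h)^{-1}(w+\nabla h'Bd).$$
We have $\|Bd\|^2\le\Gamma^jd'Bd$. Also, (1) and (12) give $\|d\|^2\le C(d'Bd+\|h\|^2)$. Since $c\ge1$ and $\|h\|^2\le P/c$, it follows that
$$DS\le-P\big(1-C\sqrt{\Gamma^j/c}\,\big).$$
Thus (4) holds whenever $h=0$ or $c\ge C\Gamma^j$. The penalty rule is therefore well defined and keeps $c\le\max\{c_0,\rho_1C\Gamma^j\}$.

If the line search did not terminate, $\alpha$ and $t$ would tend to zero, with $c$ and $\Delta\lambda$ bounded. The difference between $DS$ and the derivative of $S$ along $(d,\Delta\lambda)$ is $\eta w'$ times the error of the difference quotient, so it would tend to zero. Since $DS\le-(\gamma/2)d'Bd<0$, the test (5) would eventually hold, a contradiction.

(ii) For either algorithm, put
$$W_j:=\int_0^1\nabla_x^2L(x_j+\tau s_j,\lambda_{j+1})\,d\tau.$$
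The preceding estimates give $\|s_j\|+\|\lambda_{j+1}-\hat\lambda\|\le C^jE_j$. Hölder continuity and $(\mathrm H_k)$ now give the last estimate in (13). In particular, $\|W_j-W\|\le\Gamma^{-j-1}$, so $B_j-bW_j\succeq\frac12\Gamma^{-j}I$. Lemma 4.1 with $G=W_j$ yields
$$B_{j+1}-bW_j\succeq(b^2/10)\Gamma^{-j}I\succeq2\Gamma^{-j-1}I,$$
$$\|B_{j+1}\|\le(11/b^2)(2\Gamma^j+\|W\|+1)\le\Gamma^{j+1}.$$
This proves (12) for $j+1$. □

**Proposition 5.2.** There is a threshold $\bar c$, independent of $B_1$, for which the following holds. Under $(\mathrm H_k)$, at most $M$ of the steplengths $\alpha_1,\dots,\alpha_k$ differ from one, where the integer $M$ does not depend on $k$ or $\varepsilon$.

**Proof.** For Algorithm 3.1, take $M=0$. For Algorithm 3.2, define $\kappa>0$ by $(1-\mu)\gamma=1+2\kappa$. Consider the first trial in iteration $j$, and put $\ell:=\|d\|+\|w\|\le C^jE_j$. By the linearized constraints and (3),
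$$h(x+d)=O(\ell^2),\qquad w(x+d,\lambda+\Delta\lambda)=O(\ell^{1+a}).$$
Expanding $L$ and using $c\le C^j$, we obtain
$$S(x+d,\lambda+\Delta\lambda;c)-S(x,\lambda;c)\le DS+\tfrac12\big(d'Wd+c\|h\|^2+\eta\|w\|^2\big)-h'\Delta\lambda+(C\varepsilon)^j\ell^2.$$

Suppose that $d'Wd\le(1+\kappa)d'Bd$. By (4), the left side minus $\mu DS$ is at most
$$-(\kappa/2)P+\beta_2\|h\|\ell+(C\varepsilon)^j\ell^2.$$
Moreover, (1) gives $P\ge\beta_3\ell^2+(c-\beta_1)\|h\|^2$. Here $\beta_2,\beta_3>0$ do not depend on $b$, $K$ or $c$. We can thus fix $\bar c$ so that the first two terms sum to at most $-\kappa\beta_3\ell^2/4$ for all $c\ge\bar c$. The unit step is then accepted.

Consequently, $\alpha_j<1$ implies $d_j'Wd_j>(1+\kappa)d_j'B_jd_j$. In this case $d_j'B_jd_j\ge\Gamma^{-j}\|d_j\|^2$ by (12), and (13) gives
$$s_j'W_js_j\ge(1+\kappa/2)\,s_j'B_js_j.$$

Apply Lemma 4.2(i) with $G=W_j$, and use Lemma 4.2(ii) to replace $W_j$ by $W$ on both sides. For every $j\le k$, we get
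$$X(B_{j+1},W)\le X(B_j,W)+(C\varepsilon)^j,$$
with a further decrease of $\log(1+\kappa/2)$ when $\alpha_j<1$. Since $X\ge0$ and $X(B_1,W)\le n\log(1/b)$, we may take
$$M=\big\lceil(1+n\log(1/b))/\log(1+\kappa/2)\big\rceil.\qquad□$$

We next compare consecutive directions. Let the columns of $Z$ be a basis of $T$ with $Z'WZ=I$. Define
$$R_j:=Z'B_jZ,\qquad d_j=Z\xi_j+v_j\ \text{ with } v_j\perp T,\qquad \chi_j^2:=d_j'B_jd_j+\|d_j\|^2.$$
By (12), $R_j\succ bI$ and $\|d_j\|\le\chi_j\le C^j\|d_j\|$. Since $W_j$ is positive definite on $T$, (8) gives
$$(b^2/5)R_j\preceq R_{j+1}\preceq(22/b^2)R_j.\tag{15}$$

Call $d_j$ *tangential* if $\|v_j\|\le\varepsilon^j\|d_j\|$. If $T=\{0\}$, no direction is tangential and the statements about $R_j$ are vacuous. Divide the indices $1\le j<k$ into three classes:

(a) $\alpha_j=1$ and $d_{j+1}$ is not tangential;

(b) $\alpha_j=1$ and $d_{j+1}$ is tangential;

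(c) $\alpha_j<1$.

Let $n_a$ be the number of indices in class (a), and put $q_j:=\chi_{j+1}/\chi_j$.

**Proposition 5.3.** Under $(\mathrm H_k)$, we have $q_j\le C^j$ for all $j<k$. In class (a),
$$\chi_{j+1}\le(C\varepsilon)^j\chi_j^{3/2}.\tag{16}$$
In class (b), $q_j\le C$ and
$$\sum_{j\text{ in class (b)}}q_j^2\le C(1+n_a).\tag{17}$$

**Proof.** From (13) and $e_{j+1}\le e_j+\|d_j\|$, we have
$$\|d_{j+1}\|+\|u_{j+1}-u_j\|\le C^j\|d_j\|.\tag{18}$$
This proves the first assertion. The rest of the proof has three parts.

(i) Let $j$ be in class (a). The constraints in $\mathcal J$ are active in both subproblems, so
$$\|v_{j+1}\|\le C\|\nabla h_{\mathcal J}(\hat x)'d_{j+1}\|\le C\|h_{\mathcal J}(x_{j+1})\|+Ce_{j+1}\|d_{j+1}\|,$$
and $h_{\mathcal J}(x_{j+1})=O(\|d_j\|^2)$. As $d_{j+1}$ is not tangential, $(\mathrm H_k)$ gives
$$\|d_{j+1}\|\le C\varepsilon^{-j-1}\|d_j\|^2.$$
Since $\|d_j\|^{1/2}\le C^j\varepsilon^{3j}$, we obtain (16).

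(ii) Let $j$ be in class (b). Omit the index $j$, and write $+$ for $j+1$. The K–T conditions at $x$ give
$$\nabla_xL(x_+,u)=(\tilde W-B)d,\qquad\|\tilde W-W\|\le(C\varepsilon)^j,$$
where $\tilde W$ is an averaged Hessian. The K–T conditions at $x_+$ then give
$$d_+'B_+d_+=d_+'(B-\tilde W)d-(u_+-u)'\nabla h_+'d_+.$$

Put $l:=h+\nabla h'd$ and $l_+:=h_++\nabla h_+'d_+$. Then $\nabla h_+'d_+=l_+-l+O(\|d\|^2)$. By complementarity,
$$(u_+-u)'(l_+-l)=-u_+'l-u'l_+\ge0.$$
Together with (18), this yields
$$d_+'B_+d_+\le d_+'(B-W)d+(C\varepsilon)^j\|d\|^2.$$
Put $g:=Z'(B-W)d$. Since $d_+$ is tangential, (12) and (18) allow us to replace it by $Z\xi_+$:
$$\xi_+'R_+\xi_+\le\xi_+'g+(C\varepsilon)^j\|d\|^2.$$
Using $2\xi_+'g\le\xi_+'R_+\xi_++g'R_+^{-1}g$, the bound $R_+\succ bI$, and (15), we conclude that
$$\chi_+^2\le Cg'R^{-1}g+(C\varepsilon)^j\chi^2.$$

Now $BZR^{-1}Z'B\preceq B$, so $g'R^{-1}g\le C\chi^2$. Hence $q_j\le C$. If $d$ is also tangential, then $\|g-(R-I)\xi\|\le(C\varepsilon)^j\|d\|$ and $\xi'R\xi\le2\chi^2$. In that case,
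$$q_j^2\le C\,D(R_j,\xi_j)+(C\varepsilon)^j.\tag{19}$$

(iii) Let $d_j$ be tangential, with any steplength. Scale $(s_j,y_j)$ to a pair $(s,y)$ for which the component of $s$ in $T$ is $Z\xi$ with $\|\xi\|=1$. Up to errors bounded by $(C\varepsilon)^j$, the quantities
$$Z'B_js,\qquad Z'y,\qquad s'B_js,\qquad s'y$$
equal, respectively,
$$R_j\xi,\qquad \xi,\qquad\xi'R_j\xi,\qquad1.$$
By (2), $R_{j+1}-R_j$ is a function of these four quantities. Near the values just listed, this function is Lipschitz with constant $C^j$, because $b\le\xi'R_j\xi$ and $\|R_j\|\le C^j$. Thus
$$\|R_{j+1}-U(R_j,\xi,\xi)\|\le(C\varepsilon)^j.$$
The function $\varphi$ is Lipschitz on $\{R\succeq bI\}$, so Lemma 4.3 gives
$$\varphi(R_{j+1})\le\varphi(R_j)-(b/2)D(R_j,\xi_j)+(C\varepsilon)^j.$$

If $d_j$ is not tangential, then (15) and $R_{j+1}\succ bI$ give $\varphi(R_{j+1})\le\varphi(R_j)+C$. There are at most $1+n_a+M$ such indices. Since $\varphi\ge0$, summation yields
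$$\sum_{j<k,\ d_j\text{ tangential}}D(R_j,\xi_j)\le C(1+n_a).$$
To obtain (17), use (19) when $d_j$ is tangential and $q_j\le C$ otherwise. □

We can now close the induction.

**Theorem 5.1.** Let Assumption A hold, and let $B_1$ be any symmetric positive-definite matrix. Consider Algorithm 3.1, or Algorithm 3.2 with $\mathcal I=\emptyset$ and (6). There exist $\delta,C,M$, depending on $B_1$ only through the numbers $b,K$ in (11), with the following property.

Suppose that $E_1\le\delta$; for Algorithm 3.1, this means $\|x_1-\hat x\|\le\delta$. Then the algorithm is well defined, and it either stops at $\hat x$ or converges R-superlinearly to $(\hat x,\hat\lambda)$. Moreover, for all iterations performed:

(i) $\displaystyle \|x_{k+1}-\hat x\|+\|\lambda_{k+1}-\hat\lambda\|\le\Big[\frac{C\log(k+1)}{k}\Big]^{k/2}E_1$;

(ii) $\|B_k\|\le C^k$, and $z'B_kz\ge b\beta\|z\|^2$ whenever $\nabla h_{\mathcal J}(x_k)'z=0$;

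(iii) $\alpha_k=1$, with at most $M$ exceptions.

**Proof.** Assume $(\mathrm H_k)$. We estimate $\chi_k$ in two ways.

First, any product of ratios $q_i$ from classes (b) and (c), with distinct $i\le j$, is at most $C^j$. Indeed, each ratio from class (b) is bounded, and class (c) has at most $M$ members.

Let $j$ be in class (a). Let $i$ be the successor of the preceding index in that class, or $i=1$ if there is none. Then $\chi_j\le C^j\chi_i$, and (16) gives $\chi_{j+1}\le\chi_i^{3/2}$. Hence
$$\chi_k\le C^k\chi_1^{(3/2)^{n_a}}.\tag{20}$$

Second, put $\tau:=(1+n_a)/k\le1$. Class (b) has at least $k-1-n_a-M$ members. From $q_j^2\le\tau\exp(q_j^2/\tau)$ and (17), we obtain
$$\prod_{j\text{ in class (b)}}q_j\le C^k\tau^{(k-1-n_a-M)/2}\le C^k\tau^{k/2}.$$
The last step uses $\tau^{-(1+n_a)}\le\exp(k)$ and $\tau^{-M}\le k^M$. The ratios from class (a) are at most one, and those from class (c) have a product of at most $C^k$. Therefore
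$$\chi_k\le C^k[(1+n_a)/k]^{k/2}\chi_1.\tag{21}$$

If $(3/2)^{n_a}\ge k^2$, then (20) and $\chi_1\le\frac12$ give $\chi_k\le C^k2^{1-k^2}\chi_1$. Otherwise $n_a\le5\log k$, and we use (21). Since $\chi_1\le Ce_1$, both cases give
$$\chi_k\le[C\log(k+1)/k]^{k/2}e_1.\tag{22}$$

By (13), $e_k$, $e_{k+1}$ and $\|u_k-\hat\lambda\|$ are at most $C^k\chi_k$. This proves (i) at index $k$ for Algorithm 3.1.

In Algorithm 3.2, any $M+1$ consecutive steps among the first $k$ include a unit step. Hence $\lambda_{k+1}$ is a convex combination of the accepted vectors $\lambda_j+\Delta\lambda_j$ with $\max\{1,k-M\}\le j\le k$ and, only when $k\le M$, of $\lambda_1$. Apply (14) and (22) at these indices. A shift of at most $M$ in the index changes only the constant in (22), so (i) follows again.

Finally, fix $\varepsilon$. The factor in (i) tends to zero faster than every geometric sequence. We can therefore choose $0<\delta\le\varepsilon^{6/a}$ such that
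$$[C\log(k+1)/k]^{k/2}\,\delta\le\varepsilon^{6(k+1)/a}\qquad\text{for all }k\ge1.$$
Then $(\mathrm H_1)$ holds, and $(\mathrm H_k)$ implies $(\mathrm H_{k+1})$. This proves (i) for all $k$. Assertion (ii) follows from (1) and (12), and (iii) follows from Proposition 5.2. □

## 6. Examples

We show that two of the customary assumptions cannot be added to the conclusions of Theorem 5.1. Both examples concern Algorithm 3.1 and satisfy Assumption A with $\hat x=0$, $\hat\lambda=0$ and $a=1$.

**Example 6.1: Unbounded Matrices.** Severe ill-conditioning of the damped update was observed by Powell (Ref. 18). The following problem shows that exponential growth does occur in Theorem 5.1(ii). In the variables $(p,q,z)$, let
$$f=pq+z^2/2,\qquad h=(p+p^2,\ q)'=0.$$
Start from $(p_1,0,0)$ with small $p_1>0$, and take $B_1=I$.

The iterates stay on the first axis, with $p_{k+1}=p_k^2/(1+2p_k)$. The second component of $y_k$ is $p_{k+1}-p_k$, and
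$$\frac{s_k'y_k}{s_k'B_ks_k}=\frac{2(p_k-p_{k+1})}{1+2p_k}.$$
Every update is therefore damped, and $\theta_k\to0.8$. From $B_{k+1}s_k=r_k$, we get $(B_k)_{11}=5^{1-k}$ and $(B_k)_{21}\to1$. Positive definiteness then forces
$$(B_k)_{22}\ge(1-o(1))\,5^{k-1}.$$

**Example 6.2: Failure of Q-Superlinear Convergence.** In the variables $x=(v,t)$, let
$$h=v+v^2-t^2=0,\qquad f=(t^2-v^2)/2+\text{perturbations}.$$
We construct the perturbations along the run, so that $W=\operatorname{diag}(-1,1)$. A unit step $d$ gives $h(x+d)=d_v^2-d_t^2$. Also, $y$ equals $(1-2u)Wd$ plus the change in the gradient of the perturbations.

Let $\epsilon$ be small. Suppose that the current point $x^0=(v_0,\epsilon)$ and matrix $B\succ0$ satisfy
$$|v_0|\le\epsilon^{3/2},\qquad\|B\|\le10,\qquad\epsilon^{1/10}\le\det B\le1,\qquad3\le B_{tt}\le5-\epsilon^{1/4}.\tag{23}$$
We show that three steps reproduce (23) with a much smaller $\epsilon$. Superscripts count these steps, and $\nu:=\det B/B_{tt}$. Two constants $A,\pi$ appear below. The constants in the $O$-terms do not depend on them, once $\epsilon$ is small in relation to them.

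*First step.* The subproblem gives $d_v=O(\epsilon^{3/2})$ and $d_t=-\epsilon/B_{tt}+O(\epsilon^{3/2})$. Thus $x^1=(O(\epsilon^2),t_1)$ with $0.6\epsilon\le t_1\le0.85\epsilon$. In particular,
$$\|x^1\|\ge\|x^0\|/2.\tag{24}$$
Add to $f$ the function
$$\epsilon^2\,\psi\big((x-x^1)/\epsilon\big)\,\big[-A(v-v_1)+\pi(t-t_1)\big],$$
where $\psi$ is a fixed smooth function that equals one near zero and is supported in the ball of radius $1/10$. The update is undamped, and
$$B^1=\operatorname{diag}(\nu,1)+O(\epsilon^{1/2}),\qquad B^1_{tt}=1+\pi\epsilon^2/d_t+O(\epsilon).$$

*Second step.* With $d_t$ still referring to the first step, we obtain
$$t_2=t_1-\frac{t_1+\pi\epsilon^2}{B^1_{tt}}+O(\epsilon^2)=-\pi\epsilon^2\Big(1+\frac{t_1}{|d_t|}\Big)+O(\epsilon^2).$$
By continuity, we can choose $\pi=O(1)$ so that $t_2=-t_1^2$. Then $v_2=-t_1^2(1+O(\epsilon))$. The update is again undamped, and $B^2=\operatorname{diag}(\nu,1)+O(\epsilon^{1/2})$. The secant equation gives the sharper estimates
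$$B^2_{tt}=1+O(\epsilon),\qquad B^2_{vt}=-A\epsilon^2/t_1+O(\epsilon).$$

*Third step.* The subproblem now gives $t_3=A\epsilon^2t_1+O(\epsilon^3)$. Fix $A$ so large that $\tilde\epsilon:=t_3\in[\epsilon^3,A\epsilon^3]$. Both components of the step equal $t_1^2(1+O(A\epsilon))$. Hence $v_3=O(A\epsilon^5)$, and $|v_3|\le\tilde\epsilon^{3/2}$.

After scaling, $s=(1,1)'$ and $y=(-1,1)'$ up to $O(\epsilon^{1/2})$. The update is damped, and
$$B^3_{tt}=1+\frac4{1+\nu}+O(\epsilon^{1/2}),\qquad\det B^3=\frac\nu5+O(\epsilon^{1/2}),\qquad\operatorname{tr}B^3\le9.$$
Since $\epsilon^{1/10}/5\le\nu\le1/3$, the conditions (23) hold at $x^3$ with $\tilde\epsilon$ in place of $\epsilon$.

Start from $(0,\epsilon)$ and $B_1=\operatorname{diag}(1/4,4)$, and repeat the construction indefinitely. The perturbations have disjoint supports, each containing exactly one iterate, which accumulate only at zero. Their third derivatives are uniformly bounded. Therefore $f$ has a Lipschitz Hessian, with $\nabla f(0)=0$ and $\nabla^2f(0)=W$.

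The iterates converge to zero and the matrices are bounded, but (24) holds at every third step. The convergence is thus not Q-superlinear. The matrices $B^1$ satisfy (11) with $b=\frac12$ and $K=4$, so a tail of this run is covered by Theorem 5.1.

## 7. Conclusions

Under Assumption A, RQP with unit steps and Powell's damped update is locally and R-superlinearly convergent for every positive-definite initial matrix. The proof rests on the fact that the matrices continue to dominate a fixed multiple of the possibly indefinite Hessian of the Lagrangian. For equality constraints and parameters satisfying (6), the same holds with a line search on the exact augmented Lagrangian, and unit steps are eventually accepted without any assumption on the rate of convergence.

Two questions are left open. The first is whether the range $\gamma<1$ of Ref. 4 can be admitted. The second is whether a line search can make the neighborhood of convergence independent of $B_1$.
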